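# Augmented Bayesian Compressive Sensing at Square-Root Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simultaneous sparse approximation seeks a coefficient matrix with $k$ nonzero rows from $t$ snapshots observed through an $n\times m$ dictionary. Wipf, Yun, and Ling showed that an augmented Bayesian cost has no spurious stationary points on any full-spark dictionary when the coefficients have rank $t=k$, the regime already solved by MUSIC. This paper carries that guarantee far into the rank-deficient regime. Once a scale-free hyperprior is added, rank of order $\sqrt m\log m$ suffices for Gaussian coefficients with arbitrary row scales and arbitrary correlation between snapshots. The dictionary may be arbitrarily coherent, and $k/n$ may be any constant below one. Under noise every stationary point remains accurate, and without noise a reweighting iteration converges linearly to the truth from every initialization. We also extend the guarantee for the original cost to rank of order $n/\log n$ for proportional dimensions, and show that this cost can go no lower.

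## 1 Introduction

We work with the observation model

$$Y=\Phi X_0+\mathcal E, \tag{1}$$

in which $\Phi\in\mathbb R^{n\times m}$ has $m>n$ unit-norm columns $\phi_j$, $X_0\in\mathbb R^{m\times t}$ is unknown, and $\mathcal E$ is noise. Unless stated otherwise $\mathcal E=0$. Writing $d(X)$ for the number of nonzero rows of $X$, we wish to solve

$$\min_X d(X)\quad\text{s.t. } Y=\Phi X. \tag{2}$$

Guarantees for convex and greedy methods typically rely on incoherence or a restricted isometry property (RIP). MUSIC needs neither, and neither does the augmented Bayesian compressive sensing (ABCS) cost of Wipf, Yun, and Ling [20]. In exchange, both MUSIC and the main theorem of [20] require the nonzero rows of $X_0$ to be linearly independent. Our aim is to remove most of this rank requirement while asking nothing more of the dictionary.

Section 2 describes the rank-deficient setting. Section 3 recalls the ABCS cost and embeds it in a one-parameter family. Section 4 states the results, and Section 5 compares them with earlier work. All proofs appear in the appendix.

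## 2 Subspace Methods and Rank Deficiency

Let $\Omega$ be the row support of $X_0$, let $k=|\Omega|<n$, and let $\bar X_0\in\mathbb R^{k\times t}$ collect the nonzero rows. As in [20], we take $\operatorname{rank}[X_0]=t\le k$. We assume throughout that $\operatorname{spark}[\Phi]=n+1$, so any $n$ columns are independent.

When $t=k$, the columns indexed by $\Omega$ are exactly those lying in $\operatorname{range}[Y]$, which is how MUSIC finds them [5]. When $t<k$, this range generally contains no column at all. Hybrid methods [11, 14] must then locate $k-t$ support elements by other means, and that step brings back assumptions on $\Phi$.

For $t<k$ we use the coefficient model

$$\bar X_0=DW\Psi. \tag{3}$$

Here $W\in\mathbb R^{k\times t}$ has iid standard Gaussian entries, $D$ is diagonal and invertible, and $\Psi$ is invertible. The triple $(\Phi,\Omega,D)$ is arbitrary but fixed before $W$ is drawn, while $\Psi$ may depend on $W$. Neither $D$ nor $\Psi$ is known, and their condition numbers are unrestricted. The coefficients simulated in [20] have this form.

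## 3 Revisiting the Augmented Cost

Let $\Gamma=\operatorname{diag}(\gamma)\succeq0$ hold the prior row variances and set $\Sigma=\Phi\Gamma\Phi^\top+\lambda I$. We take $\lambda=0$ unless stated otherwise. The ABCS cost and its estimate are

$$\mathcal L_0(\Gamma)=t\log|\Sigma|+n\log|Y^\top\Sigma^{-1}Y|,\qquad \hat X=\Gamma\Phi^\top\Sigma^\dagger Y. \tag{4}$$

Theorem 1 of [20] says that for $t=k$ there is a single stationary point in the noiseless limit, and that it gives $\hat X=X_0$. The cost is invariant under rescaling $\Gamma$ and unbounded below near sparse solutions, so we understand uniqueness as referring to $\hat X$. The assertion then has two parts. No stationary (Karush–Kuhn–Tucker) point has $\Sigma$ invertible, and every $\Gamma$ with $\Sigma$ singular and $\Phi\hat X=Y$ gives $\hat X=X_0$.

For $0\le\theta<1$ we consider

$$\mathcal L_\theta(\Gamma)=(1-\theta)\mathcal L_0(\Gamma)+\theta t\left(\log|\Sigma|-\frac nm\log|\Gamma|\right). \tag{5}$$

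This keeps the likelihood of [20] and adds an improper hyperprior proportional to a power of $|\Gamma|^{n/m}/|\Sigma|$. Scale invariance is preserved. So is the preference for sparsity: if $k<(1-\theta)n$, the cost tends to $-\infty$ as the variances outside $\Omega$ shrink together.

Let $\Pi$ be the orthogonal projector onto $\operatorname{range}[\Sigma^{-1/2}Y]$, and define

$$\ell_j=\gamma_j\phi_j^\top\Sigma^{-1}\phi_j,\qquad c_j=\frac{\|\Pi\Sigma^{-1/2}\phi_j\|^2}{\|\Sigma^{-1/2}\phi_j\|^2},\qquad \alpha=\frac{\theta n}{m},\qquad\beta=\frac{(1-\theta)n}{t}.$$

Thus $\ell_j\in[0,1]$ is a leverage score and $c_j\in[0,1]$ is a whitened MUSIC statistic. Differentiation gives

$$\frac{\partial\mathcal L_0}{\partial\gamma_j}=(t-nc_j)\,\phi_j^\top\Sigma^{-1}\phi_j,\qquad g_j\triangleq-\frac{\gamma_j}{t}\frac{\partial\mathcal L_\theta}{\partial\gamma_j}=\beta\ell_jc_j-\ell_j+\alpha. \tag{6}$$

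For $\theta>0$ we update all variances simultaneously by

$$\gamma_j\leftarrow\frac{\gamma_j}{1-\tau g_j},\qquad \tau=\frac{\theta t}{8n}. \tag{7}$$

This is a damped relative of the reweighted least squares scheme in [20]. It does not use $k$, $D$, or $\Psi$.

## 4 Analysis

Below, $C$ and $c$ are positive absolute constants. The symbol $C_*$ denotes a constant that may depend on the noiseless instance and on $\theta$, but not on $\Gamma$ or $\mathcal E$. Values may change between occurrences.

**Theorem 1.** Let $\theta,\epsilon\in(0,1)$ and $k\le(1-\epsilon)(1-\theta)n$. Suppose that either

(a) $t=k$, or

(b) $\bar X_0$ follows (3) and $t\ge C\epsilon^{-5}\sqrt{m/\theta}\,\log m$.

Then the following hold, surely in case (a) and with probability at least $1-e^{-c\epsilon^4t}$ in case (b):

(I) For every $\lambda\ge0$, the cost $\mathcal L_\theta$ has no stationary point with $\Sigma$ invertible.

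(II) Every $\Gamma$ with $\Sigma$ singular and $\Phi\hat X=Y$ gives $\hat X=X_0$, and $X_0$ is the unique solution of (2).

(III) For every noise matrix $\mathcal E$ with $\operatorname{rank}[Y]=t$, every stationary point $\Gamma\succ0$ of $\mathcal L_\theta$ satisfies $\|\hat X-X_0\|_{\mathcal F}\le C_*\|\mathcal E\|_{\mathcal F}$.

With $\theta$ and $\epsilon$ small, case (a) covers every instance of [20, Theorem 1]. Case (b) is the main improvement. For example, if $m=10n$, $k=n/2$, and $\theta=\epsilon=1/4$, the required rank falls from $k$ to $O(\sqrt k\log k)$. For fixed $\theta$ and $\epsilon$, it is $o(k)$ whenever $m=o(k^2/\log^2k)$. Neither the rank condition nor the probability involves the conditioning of $\Phi$, $D$, or $\Psi$.

The recovery claim in [20] presumes a convergent algorithm, and convergence of the scheme given there is left open. For (7) no such presumption is needed.

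**Theorem 2.** On the event of Theorem 1, start (7) from any $\Gamma\succ0$, which may depend on $Y$. Then the estimate after $r$ iterations satisfies

$$\|\hat X^{(r)}-X_0\|_{\mathcal F}=O\big((1-\tau\epsilon/4)^r\big),$$

where the implied constant depends on the instance, the parameters, and the starting point.

It is natural to ask how much of this is possible without the hyperprior.

**Theorem 3.** Let $m\ge2n$ and $n\to\infty$.

(I) Fix $\epsilon\in(0,1)$. Suppose that $\bar X_0$ follows (3), $k\le(1-\epsilon)n$, and
$$t\ge(2+\epsilon)\log\tbinom mn\big/\log n.$$
Then with probability $1-o(1)$, uniformly in $(\Phi,\Omega,D)$, the cost $\mathcal L_0$ has no stationary point with $\Sigma$ invertible, and conclusion (II) of Theorem 1 holds.

(II) Suppose that $t<k<n$ and $t\le cn/\log n$. Then there are a full-spark dictionary and a support for which the following holds with probability $1-O(1/n)$ when $\bar X_0$ is iid Gaussian: $\mathcal L_0$ has a local minimizer with $\Sigma$ invertible and $d(\hat X)\ge n$.

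When $m$ and $k$ are proportional to $n$, the original cost therefore tolerates a logarithmic reduction in rank and no more. If $k\le cn/\log n$, it can fail already at $t=k-1$. Some change to the cost is thus necessary for Theorem 1(b).

The two behaviors have a common explanation. The local minima in Theorem 3(II) arise when whitening aligns the true columns along a direction nearly orthogonal to the data. By (6), a stationary point of $\mathcal L_\theta$ has $\ell_j\ge\alpha$ for all $j$. This limits how many columns can align, and few snapshots suffice to detect the directions that remain.

## 5 Related Analytical and Algorithmic Work

The closest result is [20, Theorem 1]. Earlier, Wipf and Rao [18] obtained a single stationary point for the unaugmented cost when the nonzero rows are orthogonal, which forces $t\ge k$. Smaller ranks are allowed in [19] and [20, Theorem 2], but only if the row norms decay at a dictionary-dependent rate. Learning the correlation between snapshots goes back to [23].

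Rank-aware pursuits and MUSIC hybrids succeed under the spark condition at full rank. Their rank-deficient guarantees require RIP-type conditions or random dictionaries [2, 3, 11, 14]. The recovery results of [10, 15, 22] concern global optimizers, while [21] describes selected stationary branches for Gaussian dictionaries. We know of no published result that excludes spurious stationary points for arbitrary full-spark dictionaries when $t<k$ and the row norms are comparable.

Several ingredients are borrowed. The term added in (5) is the potential whose minimizer puts a dictionary in Forster's radial isotropic position [6, 9]. Our covering arguments use spectral sparsification [1], sign-pattern bounds [16], and the averaging of unbiased volume-sampled solutions [4]. Appendix D uses the Nyström approximation familiar from randomized linear algebra [8]. The condition on subsets of rows in Appendix E resembles conditions used to analyze Tyler's estimator [12].

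## 6 Conclusions

The insensitivity of augmented Bayesian estimation to dictionary coherence extends well beyond the MUSIC regime. For proportional dimensions, the original cost retains it down to rank of order $n/\log n$. One additional term lowers this to $\sqrt n\log n$ and yields noise stability and global convergence. The rank-deficient guarantees assume random coefficients, and the constants have not been optimized or tested numerically. Whether $\sqrt m$ is the correct order for $\theta>0$ remains open.

## Appendix: Proofs

Put $A=\Phi_\Omega D$, let $P$ be the orthogonal projector onto $\operatorname{range}[W]$, and define

$$G=A^\top\Sigma^{-1}A,\qquad V=\sum_{i\in\Omega}\frac{D_{ii}^2}{\gamma_i},\qquad T=\sum_{i\in\Omega}c_iG_{ii}=\|\Pi\Sigma^{-1/2}A\|_{\mathcal F}^2.$$

In case (a) take $D=\Psi=I$ and $W=\bar X_0$, so that $P=I$. We use three known facts.

- **Sparsification [1].** Let $\Sigma=\sum_jv_jv_j^\top\succ0$ be $n\times n$ and let $a>1$. Some nonnegative reweighting $\Sigma'$ with at most $\lceil an\rceil$ terms satisfies $\Sigma\preceq\Sigma'\preceq\big(\frac{\sqrt a+1}{\sqrt a-1}\big)^2\Sigma$.

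- **Sign patterns [16].** Any $M$ real polynomials of degree at most $n$ in $s$ variables realize at most $(CMn)^s$ sign vectors.

- **Gaussian bounds [7, 13, 17].** Let $U\in\mathbb R^{k\times b}$ be standard Gaussian, and let $\mathcal Z$ be a set of unit vectors with Gaussian width $w$. Each of the bounds $\|U\|\le\sqrt k+\sqrt b+x$ and $\inf_{z\in\mathcal Z}\|U^\top z\|\ge\sqrt{b-1}-w-x$ fails with probability at most $e^{-x^2/2}$. For fixed $F\succeq0$, the bound $\operatorname{tr}[U^\top FU]\ge b\operatorname{tr}F-x$ fails with probability at most $\exp(-x^2/(4b\|F\|_{\mathcal F}^2))$.

### A. Uniform estimates

**Lemma 1.** Let $0<\eta\le1/50$, $t\ge C\eta^{-5}$, and $\mu=c\eta^6t/(n\log m)$. Let $\mathcal G$ be any fixed set of matrices $G/\operatorname{tr}G$ arising from $\Gamma\succeq0$ and $\lambda\ge0$ with $\Sigma$ invertible. For $F\in\mathcal G$, write $F=F_1+F_0$ for the spectral parts with eigenvalues above $\mu$ and at most $\mu$. For Gaussian $W$, the following hold with probability at least $1-e^{-c\eta^4t}$:

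(I) For each $\bar G\in\mathcal G$ there is $F\in\mathcal G$ with
$$F\preceq(1+\eta)^2\bar G+2m^{-3}I,\qquad \operatorname{tr}[PF_0]\ge(\operatorname{tr}F_0-7\eta)\,t/k.$$

(II) Every unit vector $z$ with $\|z\|_1^2\le\eta^4t/(8\log m)$ has $\|Pz\|^2\ge(1-12\eta)\,t/k$.

*Proof.* The matrix $\Sigma$ is a sum of at most $m+n$ rank-one terms. Sparsify it to $s=\lceil36n/\eta^2\rceil$ terms, with $\Sigma\preceq\Sigma'\preceq(1+\eta)\Sigma$. Let $G'$ be the corresponding trace-one matrix. Then $G'\preceq(1+\eta)\bar G$ and $\bar G\preceq(1+\eta)G'$.

There are at most $(2m)^s$ choices of terms. For each choice, $G'$ equals $A^\top\operatorname{adj}(\Sigma')A$ divided by its trace. Its entries lie in $[-1,1]$ and are ratios of polynomials of degree less than $n$ in the weights, with positive denominator. The result of rounding all entries down to multiples of $m^{-4}$ is therefore determined by the signs of at most $3m^6$ such polynomials.

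This divides $\mathcal G$ into at most $\exp(Cn\eta^{-2}\log m)$ classes. Within a class, the matrices $G'$ differ by at most $m^{-3}$ in operator norm. Choosing one representative $F\in\mathcal G$ per class gives the first inequality in (I).

Next, orthonormalize the columns of $W$ and split them into at most $2\eta^{-2}$ groups, each of size $b\in[\eta^2t/2,\,2\eta^2t]$. Then $P$ is the sum of the group projectors. Each is distributed as the projector $P_U$ onto the range of a $k\times b$ Gaussian matrix $U$. By a union bound, it suffices to prove the remaining inequalities for $P_U$, with $b$ in place of $t$.

Except with probability $e^{-b/2}$, we have $\|U\|\le(1+3\eta)\sqrt k$, and hence

$$P_U\succeq\frac{UU^\top}{(1+3\eta)^2k}. \tag{8}$$

Since $\|F_0\|_{\mathcal F}^2\le\mu$, the bound $\operatorname{tr}[U^\top F_0U]\ge b(\operatorname{tr}F_0-\eta)$ fails with probability at most $\exp(-\eta^4t/(8\mu))$. If the constant in $\mu$ is small enough, it holds for all representatives except with probability $e^{-n}$. Together with (8), this gives (I).

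The vectors in (II) have Gaussian width at most $\sup\|z\|_1\sqrt{2\log2k}\le\eta\sqrt b$. They therefore all satisfy $\|U^\top z\|\ge(1-3\eta)\sqrt b$, except with probability $e^{-\eta^2b/2}$. Together with (8), this gives (II). The total failure probability is at most $6\eta^{-2}e^{-\eta^4t/4}\le e^{-c\eta^4t}$. ∎

**Lemma 2.** Under the hypotheses of Theorem 1, and with the probability stated there, all $\Gamma\succ0$ and $\lambda\ge0$ satisfy

$$\operatorname{tr}G\ge\alpha V/2\quad\Longrightarrow\quad\beta\operatorname{tr}[PG]\ge(1+\epsilon/2)\operatorname{tr}G. \tag{9}$$

*Proof.* We have $\beta t/k\ge1/(1-\epsilon)$, which settles case (a). In case (b), apply Lemma 1 with $\eta=\epsilon/50$ to the normalized matrices whose $G$ satisfies the premise of (9).

From $\Sigma\succeq\Phi_\Omega\Gamma_\Omega\Phi_\Omega^\top$ we get $G\preceq D\Gamma_\Omega^{-1}D$. Hence every $F\in\mathcal G$ is dominated by a diagonal matrix of trace at most $2/\alpha$. If $z$ is a unit eigenvector of $F$ with eigenvalue above $\mu$, this diagonal matrix also dominates $\mu zz^\top$. Testing on the sign vector of $z$ gives

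$$\|z\|_1^2\le\frac{2}{\alpha\mu}=\frac{2m\log m}{c\,\theta\eta^6t}\le\frac{\eta^4t}{8\log m}.$$

The last step is the rank condition in (b). Thus Lemma 1(II) applies to every such eigenvector, and Lemma 1(I) handles $F_0$. It follows that $\operatorname{tr}[PF]\ge(1-19\eta)t/k$.

Since $2m^{-3}t\le\eta t/k$, we obtain $\operatorname{tr}[P\bar G]\ge(1-22\eta)t/k\ge(1-\epsilon/2)t/k$. Multiplying by $\beta$ proves (9). ∎

The next lemma is deterministic. Let $\omega$ be the $n$-th largest entry of $\gamma$, and put $\rho=\omega V$.

**Lemma 3.** For $\Gamma\succ0$ and $\lambda=0$, we have $\|\Sigma^{-1}\|\le C_*/\omega$ and $\|\Gamma\Phi^\top\Sigma^{-1}\|\le C_*$. If $\mathcal E=0$, then also

$$\|\hat X-X_0\|_{\mathcal F}\le C_*\rho,\qquad 1-\ell_i\le C_*\rho\quad(i\in\Omega),\qquad \ell_jc_j\le C_*\rho\quad(j\notin\Omega).$$

*Proof.* Let $B$ index the $n$ largest variances. Then $\Sigma\succeq\omega\Phi_B\Phi_B^\top$, which gives the first bound. Solving for $v_B$ shows that every $v\in\mathbb R^m$ satisfies

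$$\|v\|\le C_*\big(\|\Phi v\|+\|v_{B^c}\|\big)\le C_*\big(\|\Phi v\|+\sqrt\omega\,\|\Gamma^{-1/2}v\|\big). \tag{10}$$

Taking $v=\Gamma\Phi^\top\Sigma^{-1}y$ gives the second bound, because $\|\Gamma^{-1/2}v\|^2=y^\top\Sigma^{-1}y$.

Let $K=I-\Gamma^{1/2}\Phi^\top\Sigma^{-1}\Phi\Gamma^{1/2}$, the orthogonal projector onto $\Gamma^{-1/2}\ker\Phi$. For $v\in\ker\Phi$, (10) gives $\|\Gamma_\Omega^{-1/2}v_\Omega\|\le C_*\sqrt\rho\,\|\Gamma^{-1/2}v\|$. Taking adjoints,

$$\|Kx\|\le C_*\sqrt\rho\,\|x\|\quad\text{for all }x\text{ supported on }\Omega. \tag{11}$$

In particular $1-\ell_i=\|Ke_i\|^2\le C_*\rho$ for $i\in\Omega$. The columns of $X_0-\hat X=\Gamma^{1/2}K\Gamma^{-1/2}X_0$ lie in $\ker\Phi$. Hence (10) and (11) bound its norm by $C_*\sqrt\omega\sqrt\rho\sqrt V=C_*\rho$.

Finally, $\ell_jc_j$ is the $j$-th diagonal entry of the projector onto $\operatorname{range}[(I-K)\Gamma^{-1/2}X_0]$. For $j\notin\Omega$ it is at most the supremum of $\|Kx\|^2/\|(I-K)x\|^2$ over nonzero $x$ supported on $\Omega$. This is at most $C_*\rho$ when $\rho$ is small. Otherwise the claim follows from $\ell_jc_j\le1$. ∎

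### B. Proof of Theorem 1

With $Z=\Psi^{-1}W^\dagger$ we have $AP=(Y-\mathcal E)Z$. Since $(I-\Pi)\Sigma^{-1/2}Y=0$,

$$T\ge\|\Pi\Sigma^{-1/2}AP\|_{\mathcal F}^2\ge\operatorname{tr}[PG]-\|\Sigma^{-1/2}\mathcal EZ\|_{\mathcal F}^2. \tag{12}$$

Whether or not the premise of (9) holds, we have $\beta\operatorname{tr}[PG]-\operatorname{tr}G\ge-\alpha V/2$. Combining this with (6) and (12),

$$\sum_{i\in\Omega}\frac{D_{ii}^2}{\gamma_i}g_i=\beta T-\operatorname{tr}G+\alpha V\ge\frac{\alpha V}{2}-\beta\|\Sigma^{-1/2}\mathcal EZ\|_{\mathcal F}^2. \tag{13}$$

For $\mathcal E=0$ the right side is positive, so no $\Gamma\succ0$ is stationary. If some variance vanishes while $\Sigma$ is invertible, the cost is $+\infty$. This proves (I).

For (II), let $J$ be an index set with $|J|<n$ and $\Omega\not\subseteq J$. By the spark condition, some $w$ satisfies $w^\top\Phi_J=0$ and $w^\top A\ne0$. Then $w^\top AW\ne0$, surely in case (a) and almost surely in case (b). Hence any feasible matrix with fewer than $n$ nonzero rows has support containing $\Omega$. The corresponding columns are independent, so the matrix equals $X_0$. Singular $\Sigma$ forces $d(\hat X)<n$, and (II) follows.

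For (III), stationarity, (13), and Lemma 3 give $V\le C_*\|\mathcal E\|_{\mathcal F}^2/\omega$, that is, $\rho\le C_*\|\mathcal E\|_{\mathcal F}^2$. Apply Lemma 3 separately to the signal and noise parts of $\hat X$ to get

$$\|\hat X-X_0\|_{\mathcal F}\le C_*\big(\min\{\rho,1\}+\|\mathcal E\|_{\mathcal F}\big)\le C_*\|\mathcal E\|_{\mathcal F}.\qquad∎$$

### C. Proof of Theorem 2

We have $\sum_j\ell_j=n$, $\sum_j\ell_jc_j=t$, and $\beta\ge1$. Therefore

$$\sum_jg_j=0,\qquad\sum_j|g_j|\le2n,\qquad|\tau g_j|\le\tau n/t=\theta/8.$$

In particular, the iterates remain positive. Using $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, each step multiplies the geometric mean of the $1/\gamma_j$ by at least $e^{-\tau\alpha/4}$. Thus $u=\sum_j1/\gamma_j$ is, after $r$ steps, at least a positive constant times $e^{-\tau\alpha r/4}$.

Mark updated quantities by $+$. Inequality (13), the bound $g_j\ge\alpha-\ell_j$, and Lemma 3 give

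$$V^+\le(1-\tau\alpha/2)V,\qquad u^+\le(1-\tau\alpha)u+C_*V/\rho.$$

If $\rho$ stayed above some $\rho_0>0$, these recursions would give $u=O((1-\tau\alpha/2)^r)$, contradicting the lower bound. So for any $\rho_0>0$, some iterate has $\rho\le\rho_0$.

Take $\rho_0$ small and consider such an iterate. Lemma 3 gives $\operatorname{tr}G=\sum_{i\in\Omega}\ell_iD_{ii}^2/\gamma_i\ge(1-C_*\rho)V$, so (9) applies. With (12) and the identity in (13), it yields

$$V^+\le\big[1-\tau(\alpha+\epsilon/2-C_*\rho)\big]V.$$

For $i\in\Omega$ we have $\gamma_i\ge D_{ii}^2\omega/\rho$. Hence, both before and after the step, the $n$-th largest variance is the $(n-k)$-th largest outside $\Omega$. Outside $\Omega$, Lemma 3 gives $g_j\le\alpha+C_*\rho$, so

$$\omega^+\le\omega\big/\big[1-\tau(\alpha+C_*\rho)\big].$$

For small $\rho_0$, the last two displays imply $\rho^+\le(1-\tau\epsilon/4)\rho$. This contraction persists by induction, and Lemma 3 transfers it to $\hat X$. ∎

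### D. Proof of Theorem 3(I)

Put $\Lambda=\log\binom mn\ge n\log(m/n)\ge n\log2$. The hypotheses imply $t\ge n/\log n$ and $m\le n^{3/2}$. Let $s=\lceil n/\log^3n\rceil$. By scale invariance we may assume $\operatorname{tr}G=1$.

**Lemma 4.** There is a deterministic family $\mathcal H$ of at most $e^{\Lambda+o(n)}$ positive semidefinite matrices, each of trace $O(\log^{10}n)$, such that every such $G$ is dominated by a member of $\mathcal H$.

*Proof.* Sparsify and rescale to obtain a new $\Gamma$ with support $J$, where $n\le|J|\le n+s$. This can be done so that the new $G$ dominates the old one and has trace $O(\log^6n)$. There are at most $e^\Lambda m^s$ choices of $J$.

For $S\subseteq J$ of size $n+p$, let $Z_S$ minimize $\|Z\|_\Gamma^2=\sum_{j\in J}\|z_{j\cdot}\|^2/\gamma_j$ subject to $\Phi Z=A$ and row support in $S$. Then $\|Z_J\|_\Gamma^2=\operatorname{tr}G$. Draw $S'\subseteq S$ of size $n+p'$ with probability proportional to $|\Phi_{S'}\Gamma_{S'}\Phi_{S'}^\top|$. The volume-sampling formulas of [4] give

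$$\mathbb EZ_{S'}=Z_S,\qquad\mathbb E\|Z_{S'}\|_\Gamma^2\le\frac{p+1}{p'+1}\|Z_S\|_\Gamma^2.$$

Take $p'=\lfloor p/2\rfloor$, so that the ratio is at most $2$. Define $\tilde Z_S=Z_S$ if $p=0$. Otherwise let $\tilde Z_S$ be the average of two independent copies of $\tilde Z_{S'}$, each with its own draw of $S'$. Let $b(p)$ be the number of binary digits of $p$, with $b(0)=0$. By induction, $\mathbb E\tilde Z_S=Z_S$ and, for $p\ge1$,

$$\mathbb E\|\tilde Z_S\|_\Gamma^2\le\|Z_S\|_\Gamma^2+\tfrac12\mathbb E\|\tilde Z_{S'}\|_\Gamma^2\le(1+b(p))\|Z_S\|_\Gamma^2.$$

Hence some realization $Z$ of $\tilde Z_J$ has $\|Z\|_\Gamma^2\le\kappa\triangleq C\log^7n$.

At the leaves of the recursion, $Z_S$ is the unique solution supported on $S$, so it does not depend on $\Gamma$. At most $2s$ indices are discarded at each level. Thus, given $J$, there are at most $m^{2sb(s)}=e^{o(n)}$ possible $Z$.

Since $\Phi Z=A$, we have $G\preceq Z^\top\Gamma^\dagger Z=\sum_{j\in J}q_jv_jv_j^\top$. Here $v_j$ is the normalized $j$-th row of $Z$, zero rows are omitted, and $\sum_jq_j\le\kappa$. Replace each $q_j$ by $(\lfloor sq_j/\kappa\rfloor+1)\kappa/s$. The integer parts sum to at most $s$, so there are at most $(m+1)^s$ outcomes. The resulting matrix dominates $G$ and has trace at most $\kappa(2+n/s)$. ∎

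We next show that, with probability $1-o(1)$, simultaneously for all $G$,

$$zz^\top\preceq G\ \text{ and }\ W^\top z=0\quad\Longrightarrow\quad\|z\|^2\le\log^{-4}n. \tag{14}$$

If $zz^\top\preceq G\preceq H\in\mathcal H$, then $\|z\|\le1$, and $z$ lies within $\sqrt{\operatorname{tr}H/s}$ of the span of the top $s$ eigenvectors of $H$. Take an $n^{-1/2}$-net of the unit ball in each such span. This gives $e^{\Lambda+o(n)}$ fixed points, one of which, $z'$, satisfies $\|z-z'\|^2=O(\log^{13}n/n)$.

Except with probability $e^{-n/2}$, we have $\|W\|\le3\sqrt n$. A violation of (14) then forces $z'\neq0$ and $\|W^\top z'\|^2\le\|z'\|^2\log^{18}n$. By the bound $\Pr(\chi_t^2\le x)\le(ex/t)^{t/2}$, this has probability at most $n^{-(1-o(1))t/2}$ for each fixed $z'$. The assumption on $t$ and a union bound prove (14).

Now set $N=GW(W^\top GW)^{-1}W^\top G$ and $R=G-N$. Then $T=\operatorname{tr}N$, $0\preceq R\preceq G$, and $RW=0$. Applying (14) to the top eigenvector of $R$, scaled by $\|R\|^{1/2}$, gives $\|R\|\le\log^{-4}n$.

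Apply Lemma 1(I) with $\eta=\epsilon/50$ to the set of all $G$, and let $Q$ project onto $\operatorname{range}[W,F_1]$. The projector $Q-P$ has rank at most $1/\mu=O(\log^2n)$. Therefore

$$\begin{aligned}T&\ge\operatorname{tr}[QN]=\operatorname{tr}[QG]-\operatorname{tr}[(Q-P)R]\\&\ge(1+\eta)^{-2}\big(\operatorname{tr}F_1+\operatorname{tr}[PF_0]\big)-O(\log^{-2}n)\\&\ge(1-9\eta)\,t/k-O(\log^{-2}n)>t/n\end{aligned}$$

for large $n$. Since $T$ is a weighted average of the $c_i$ with $i\in\Omega$, some $c_i$ exceeds $t/n$. By (6), increasing that $\gamma_i$ strictly lowers the cost to first order, so $\Gamma$ is not stationary. The proof of Theorem 1(II) applies unchanged. ∎

### E. Proof of Theorem 3(II)

Invertible changes of measurement coordinates, and right multiplication of $Y$ by an invertible matrix, change $\mathcal L_0$ only by a constant. Rescaling a column only reparametrizes $\Gamma$. We first build an example with $t+1$ active rows, and impose full spark and unit norms at the end.

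*Construction.* We choose $X\in\mathbb R^{(n-1)\times t}$ with unit rows $x_i^\top$. For each $a\le t$ and each integer $l$ with $n^{-20}\le2^l\le2n^2$, include two *marked* rows equal to $e_a^\top$. Assign them heights $h_i=1+2^l$ and $h_i=-1$. For small $c$, at most $n/10$ rows are marked. The other rows can be chosen so that, for an absolute $c_0>0$,

$$\frac tnX^\top X=I+o(1),\qquad\frac tn\sum_{i\in S}x_ix_i^\top\succeq c_0I\quad\text{whenever }|S|\ge\frac{n-1}{2}. \tag{15}$$

Indeed, draw them uniformly from the sphere. The first property is the standard subgaussian covariance estimate in operator norm [17], since $t=o(n)$. For the second, fix a unit vector $v$ and a small absolute $\zeta>0$. Except with probability $e^{-cn}$, at most $n/5$ random rows have $|x_i^\top v|\le\zeta/\sqrt t$. Every admissible $S$ then contains at least $n/6$ rows exceeding this level. A net of $e^{O(t)}$ vectors $v$, together with the first property, completes the argument. Fix such an $X$.

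The dictionary contains $(e_i,0)$ for every $i\le n-1$ and $(e_i,h_i)$ for every marked $i$. The active columns are $(Xe_a,n^2)$ for $a\le t$, together with $(0,1)$. Further copies of $(0,1)$ bring the total to $m$.

With Gaussian coefficients, $Y$ has the same range as $\binom{X}{n^2\mathbf 1^\top+w^\top}$, where $(w,-1)$ spans the left kernel of the coefficient matrix. Each $w_a$ is standard Cauchy. Hence, with probability $1-O(1/n)$, all satisfy $n^{-2}\le|w_a|\le n^2$.

Truncating the binary expansions of $n^2+w_a$ yields a set $J$ of marked rows with

$$\sum_{i\in J}h_ix_i=n^2\mathbf 1+w-y,\qquad0<\|y\|\le n^{-19},$$

where $y\ne0$ holds almost surely. Apply the shear $(v,b)\mapsto(v,\,b-\sum_{i\in J}h_iv_i)$. The data become $\binom{X}{y^\top}$, and each $i$ still has a column $(e_i,0)$, which we call *inner*.

The remaining *outer* columns are $(e_i,\pm h_i)$, $(Xe_a,y_a-w_a)$, and $(0,1)$. After rescaling they have the form $(v_j,1)$ with $\|v_j\|\le n^3$.

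*Locating a minimum.* Let $\sigma$ be the sum of the outer variances. Consider the region $\mathcal B$ in which the inner variances lie in $[1/2,1]$ and $0<\sigma\le n^{-20}$. Put

$$\Sigma_0=\operatorname{diag}(\Gamma_{\rm in},\sigma),\qquad M_0=X^\top\Gamma_{\rm in}^{-1}X,\qquad M=M_0+yy^\top/\sigma,\qquad\nu=y^\top M^{-1}y/\sigma.$$

On $\mathcal B$ we have $\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}=I+O(n^{-7})$. After whitening by $\Sigma_0$, each outer column makes an angle $O(n^{-7})$ with the last axis. Thus

$$c_i=x_i^\top M^{-1}x_i/\gamma_i+O(n^{-7})\ \ \text{(inner)},\qquad c_j=\nu+O(n^{-7})\ \ \text{(outer)}. \tag{16}$$

Up to a term bounded on $\mathcal B$, the cost equals $t\log\sigma+n\log(1+y^\top M_0^{-1}y/\sigma)$. This tends to $+\infty$ uniformly as $\sigma\to0$, so the minimizers over $\mathcal B$ form a nonempty compact set.

At $\sigma=n^{-20}$ we have $\nu\le n^{-18}$. By (16) and (6), decreasing a positive outer variance then lowers the cost. Every minimizer therefore has $\sigma<n^{-20}$. Increasing an outer variance is then allowed, so $c_j\le t/n$ and $\nu=o(1)$. Since $(1-\nu)M\preceq M_0\preceq M$, we may replace $M$ by $M_0$ in the inner formula of (16), with relative error $o(1)$.

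Suppose that a minimizer has inner variances $\gamma_a=1/2$ and $\gamma_b=1$. There are two cases.

- If at least half of the inner $1/\gamma_i$ are at most $3/2$, then (15) gives $M_0\preceq(2-c_0/2+o(1))\frac ntI$. Hence $c_a>t/n$, and increasing $\gamma_a$ lowers the cost.
- Otherwise $M_0\succeq(1+c_0/2-o(1))\frac ntI$. Hence $c_b<t/n$, and decreasing $\gamma_b$ lowers the cost.

So no minimizer touches both ends of $[1/2,1]$. Rescaling $\Gamma$ slightly makes all constraints defining $\mathcal B$ strict without changing the cost. The result is a local minimizer over $\Gamma\succeq0$ with $\Sigma$ invertible.

*Perturbation.* Choose $\sigma_1>0$ below the value of $\sigma$ at every minimizer. On the compact set $\mathcal B\cap\{\sigma\ge\sigma_1\}$, the minimum is strictly smaller than on the closed subset where $\sigma\in\{\sigma_1,n^{-20}\}$ or both ends of $[1/2,1]$ are touched. This strict inequality survives all sufficiently small perturbations of $(\Phi,Y)$, and so does the existence of a local minimizer.

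Add $\delta$ times a fixed generic matrix to the original dictionary, which gives full spark for all small $\delta>0$. Activate $k-t-1$ further fixed columns with Gaussian coefficients multiplied by $\delta$. For each successful outcome, a local minimizer exists for all sufficiently small $\delta$. Hence some deterministic $\delta$ loses at most $1/n$ in probability.

Finally, apply an invertible map taking the $k$ active columns, multiplied by their coefficient scales, to orthonormal vectors, and normalize the other columns. Now $\bar X_0$ is iid standard Gaussian. At the local minimizer at least $n$ variances are positive. Each corresponding $c_j$ equals $t/n>0$ by (6), so $d(\hat X)\ge n$. ∎
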